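\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\bR{\mathbb{R}}\def\bS{\mathbb{S}}\def\bX{\mathbb{X}}\def\bE{\mathbb{E}}
\def\cB{\mathcal{B}}\def\cE{\mathcal{E}}\def\cO{\mathcal{O}}\def\cP{\mathcal{P}}
\def\cV{\mathcal{V}}\def\cZ{\mathcal{Z}}\def\cM{\mathcal{M}}
\def\one{\mathbf{1}}\def\two{\mathbf{2}}\def\eps{\varepsilon}
\def\oP{\overline{\cP}}\def\uP{\underline{\cP}}
\DeclareMathOperator{\out}{out}\DeclareMathOperator{\inn}{inn}
\DeclareMathOperator{\ex}{ex}\DeclareMathOperator{\dist}{dist}
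\DeclareMathOperator{\diag}{diag}

\title{Finite Bellman systems and long-run set values\\ in finite-state vector-valued robust control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-2em}

{\footnotesize
\begin{tabular}{l@{} p{350pt}}
\hline \\[-.2em]
\textsc{Abstract}: \ &
We consider multi-objective stochastic control under model uncertainty with finitely many states and factor values, bounded losses, and a rectangular family of models for each objective. A control is evaluated by its vector of worst expected losses. Control sets are arbitrary and no randomization is added, so the set-valued value function need not be convex. We prove that the set-valued Bellman equation for the component-wise order can be replaced by two finite systems of scalar equations whose solutions enclose the upper image within any prescribed error. The size of the systems depends only on the error and on the numbers of states and objectives. It does not depend on the discount rates, the control sets or the model families.

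For data that are semi-algebraic, or definable in an o-minimal structure, we deduce a set-valued Bewley--Kohlberg theorem: the sets of attainable vectors converge as the discount rate vanishes and as the horizon grows, to the same limit. The limit can be non-convex and transcendental, and it is computable to any precision for rational semi-algebraic data. Convergence extends to finite unions of rectangular families and to upper images under closed solid convex cones. As an application, in every finite stochastic game with observed states and actions, without public randomization, the sets of $\eps$-Nash equilibrium payoffs converge for all but countably many $\eps>0$.
\\[0.5em]
\textsc{Keywords:} \ & set-valued Bellman's principle; model uncertainty; non-convex upper image; vanishing discount; o-minimal structures; approximate equilibria. \\
\textsc{MSC2020:} \ & Primary 90C39; Secondary 90C29, 90C40, 91A15 \\[1em]
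\hline
\end{tabular}}

\section{Introduction}

When a controller has several objectives and distrusts her model, the value of her problem is a set of vectors. Cialenco and Kov\'a\v{c}ov\'a \cite{CK24} developed dynamic programming for this situation. They evaluate a control by the ideal point supremum of its expected losses over a family of models. Their value function is the set of all such vectors, or its upper image, and they prove a set-valued Bellman's principle under rectangularity. Related principles hold for multivariate risk measures \cite{FR17}, mean-risk problems \cite{KR21}, nonzero-sum games \cite{FRZ22} and discounted multi-objective Markov decision processes \cite{FKNR26}. Numerical methods, Markov decision processes and set-valued suprema are among the directions left open in \cite{CK24}.

Two difficulties arise when the horizon is long. The unknown in a set-valued Bellman equation is infinite-dimensional and has to be truncated. If each step creates an error $\delta$ and the discount rate is $\lambda$, the contraction argument bounds the total error only by $\delta/\lambda$. Thus it says nothing about a fixed truncation as $\lambda\to0$. Moreover, it is not clear that the value has a long-run limit at all. For scalar stochastic games, Bewley and Kohlberg \cite{BK76} obtained the limit from the fact that the value solves a finite semi-algebraic system. See \cite{Ney03,BGV15} for extensions, and \cite{GPV23} for scalar robust control. Set values are in general not semi-algebraic in $\lambda$; see Example~\ref{ex:exp}. Convergence can also fail for finite models whose Bellman equation is infinite-dimensional, as games with a hidden state show \cite{Zil16}.

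The closest earlier results concern convex sets. With randomized strategies, the achievable sets of multi-objective stochastic games can be approximated by value iteration, for stopping games \cite{CFK13} and for reachability objectives \cite{ACK20}. Convex sets of equilibrium payoffs are approximated from inside and outside in \cite{JYC03}. Support functions of convex upper images are values of games with incomplete information. For absorbing games of this kind the limit exists \cite{Ros00,Zil21}, and Ziliotto \cite{Zil21} proves this through a finite approximation of beliefs that is uniform in the discount rate. In the framework of \cite{CK24}, however, there is no convexity, and support functions do not determine the value.

Our \textbf{first} result, Theorem~\ref{th:main}, is a Bellman's principle with finitely many unknowns. We describe a set by the infima of finitely many quartic polynomials over it, and truncate the Bellman operator from outside and from inside. For a given error and given numbers of states and objectives, one list of polynomials works for all control sets, all rectangular model families and all discount rates. The proof rests on a symmetry of the ideal point supremum: each objective can be rescaled separately.

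The \textbf{second} result is a set-valued Bewley--Kohlberg theorem. For finite-state problems with definable data, the discounted and the finite-horizon value functions have a common Hausdorff limit (Theorem~\ref{th:limit}). This holds for the whole image of the feasible set, and not only for its upper image. Discounted values also converge along any definable curve of problems (Theorem~\ref{th:partition}). \textbf{Third}, we extend the convergence to closed solid ordering cones, to convexified set-valued suprema, and to finite unions of rectangular families (Corollary~\ref{cor:cone}).

\textbf{Fourth}, a best-reply payoff is a worst-case objective, and independent mixed actions form a non-convex control set. We conclude that in finite stochastic games with observed states and actions, the sets of $\eps$-Nash equilibrium payoffs converge for all but countably many $\eps>0$ (Theorem~\ref{th:nash}). No public randomization is used, and neither are the irreducibility or state-independence conditions of the folk theorems \cite{Dut95,FY11,HSTV11}. For $\eps=0$ convergence is false, by an example of Renault and Ziliotto \cite{RZ14}.

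Section~\ref{sec:prelim} introduces the problem and the truncations. Section~\ref{sec:finite} proves the finite Bellman's principle, Section~\ref{sec:long} treats the long run, and Section~\ref{sec:ex} contains examples. The proof of Theorem~\ref{th:main} uses compactness. It gives neither an explicit bound on the number of polynomials nor a rate of convergence, and we leave both open.

\section{Preliminaries}\label{sec:prelim}

For vectors, $x\le y$ and $x<y$ mean that the inequality holds in every coordinate, and $x\wedge t$ has coordinates $\min\{x_k,t\}$. We write $\one$ and $\two$ for constant vectors, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the supremum norm. The Hausdorff distance $d_H$ refers to $\|\cdot\|$, and limits of sets are taken to be closed.

\subsection{The robust control problem}

A \emph{problem} with $m$ states and $d$ objectives has a state space $\bS$ with $m$ elements, a finite non-empty set $\cZ$ of factor values, non-empty control sets $A(s)$, and dynamics
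\[
S_{t+1}=F(S_t,\varphi_t,Z_{t+1}),\qquad S_0=s .
\]
A control $\varphi$ assigns to each history $(z_1,\dots,z_t)\in\cZ^t$, $t\ge0$, an element $\varphi_t\in A(S_t)$. For each objective $k$, state $s$ and $a\in A(s)$ we are given a non-empty set
\[
\Theta_k(s,a)\subseteq[0,1]\times\Delta(\cZ).
\]
A pair $(c,q)$ in this set consists of an expected one-step loss and a law for the next factor. Given $\varphi$, a \emph{model} $\theta$ for objective $k$ assigns to each history a pair $(c_t,q_t)\in\Theta_k(S_t,\varphi_t)$. The kernels $q_t$ define an expectation $\bE^\theta$. For discount rates $\lambda\in(0,1]^d$ and a horizon $T\ge1$, put
\begin{equation}\label{eq:J}
J_{\lambda,k}(s,\varphi)=\sup_\theta\bE^\theta\Big[\sum_{t\ge0}\lambda_k(1-\lambda_k)^tc_t\Big],
\qquad
J^T_k(s,\varphi)=\sup_\theta\bE^\theta\Big[\frac1T\sum_{t<T}c_t\Big].
\end{equation}
We also allow some objectives to be \emph{optimistic}. For these, $\sup$ is replaced by $\inf$ in \eqref{eq:J} and in \eqref{eq:G} below. A scalar $\lambda$ means that all rates are equal.

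The family of models for each objective is rectangular in the sense of \cite{Sha16}. If all objectives share the same laws and none is optimistic, then $J^T$ is the component-wise ideal point supremum of \cite{CK24}, applied to the average loss. As in \cite{CK24}, the value functions are the images of the feasible set,
\[
\cV_\lambda(s)=\{J_\lambda(s,\varphi):\varphi\text{ a control}\},\qquad
\cV^T(s)=\{J^T(s,\varphi):\varphi\text{ a control}\}.
\]
They lie in $[0,1]^d$. We restrict their upper images to the cube $\bX=[0,2]^d$, without taking closures:
\[
\cP_\lambda(s)=\bX\cap(\cV_\lambda(s)+\bR^d_+),\qquad \cP^T(s)=\bX\cap(\cV^T(s)+\bR^d_+).
\]

\subsection{The Bellman operator}

For $u\in\bR^{\cZ}$ let
\begin{equation}\label{eq:G}
G_k(s,a;u)=\sup_{(c,q)\in\Theta_k(s,a)}\big\{\lambda_kc+(1-\lambda_k)\,q\cdot u\big\}.
\end{equation}
This function is non-decreasing in $u$, and adding $t\one$ to $u$ adds $(1-\lambda_k)t$ to its value.

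A \emph{family} $E=(E(s))_{s\in\bS}$ consists of subsets of $\bX$. Inclusions and set operations on families are understood state by state. Let $\cB_\lambda E(s)$ consist of $[1,2]^d$ together with all $y\in\bX$ for which there are $a\in A(s)$ and $y^z\in E(F(s,a,z))$, $z\in\cZ$, such that
\begin{equation}\label{eq:B}
y_k\ge\min\big\{1,\;G_k\big(s,a;(y^z_k)_{z\in\cZ}\big)\big\},\qquad k=1,\dots,d.
\end{equation}
The minimum reflects that a bound $y_k\ge1$ is met by every control. The operator $\cB_\lambda$ preserves inclusions, and membership of $y\in\bX$ in $\cB_\lambda E(s)$ depends only on $y\wedge1$.

To compare families, we use
\[
u_E(s,y)=\inf_{x\in E(s)}\max_k\,(x_k-y_k)^+,\qquad
\ex(E,E')=\max_{s}\sup_{y\in E(s)}u_{E'}(s,y),
\]
where $\inf\emptyset=+\infty$. Thus $\ex(E,E')<\eps$ implies that every vector of $E(s)$ is matched by a vector of $E'(s)$ up to an extra loss $\eps$ in each objective. Suppose the families have non-empty members. Then $u_E(s,\cdot):\bX\to[0,2]$ is $1$-Lipschitz. Since $u_{E'}(s,y)\le u_{E'}(s,x)+\max_k(x_k-y_k)^+$, we have
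\begin{equation}\label{eq:ex}
\ex(E,E')=\sup_{\bS\times\bX}(u_{E'}-u_E).
\end{equation}
In particular, $\ex$ satisfies the triangle inequality.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[(a)]
\item $\cP_\lambda=\cB_\lambda\cP_\lambda$, and $\cP^T=\cB_{1/T}\cP^{T-1}$ for $T\ge2$.
\item If $E,E'$ have non-empty members, then $\ex(\cB_\lambda E,\cB_\lambda E')\le(1-\min_k\lambda_k)\ex(E,E')$.
\item Let $g:\bR\to\bR$ be increasing and affine, with $g(c)\ge c+\gamma$ on $[0,1]$. Then
\[
G_k\big(s,a;(g(u_z))_z\big)\le g\big(G_k(s,a;u)\big)-\lambda_k\gamma .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A control consists of a first action $a$ and arbitrary continuations $\varphi^z$. A model consists of a first pair $(c,q)$ and continuations that are chosen independently for different $z$. Hence
\[
J_{\lambda,k}(s,\varphi)=G_k\big(s,a;(J_{\lambda,k}(F(s,a,z),\varphi^z))_z\big).
\]
The same identity links $J^T$ to $J^{T-1}$, with rate $1/T$. Both inclusions now follow from the monotonicity of $G_k$ and from $J\le\one$.

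(b) Points of $[1,2]^d$ belong to both families. Let $y$ satisfy \eqref{eq:B}, and let $t>\ex(E,E')$. Choose $\tilde y^z\in E'(F(s,a,z))$ with $\tilde y^z\le y^z+t\one$. The vector with coordinates $\min\{1,G_k(s,a;(\tilde y^z_k)_z)\}$ lies in $\cB_\lambda E'(s)$, and its $k$-th coordinate is at most $y_k+(1-\lambda_k)t$.

(c) Since $g$ is affine,
\[
\lambda_kc+(1-\lambda_k)\sum_zq(z)g(u_z)=g\big(\lambda_kc+(1-\lambda_k)q\cdot u\big)-\lambda_k\big(g(c)-c\big).
\]
It remains to note that $g$ commutes with suprema and infima.
\end{proof}

Part (a) is the strong Bellman's principle of \cite{CK24} in the present setting. Part (c) is the symmetry mentioned in the introduction. It can be applied with a different $g$ in each coordinate.

\subsection{Polynomial hulls}

Let $\Pi_n$ be the finite set of polynomials on $\bR^d$ of degree at most four whose coefficients are integers in $[-n,n]$. For $E\subseteq\bX$ define
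\[
\out_nE=\{y\in\bX:\psi(y)\ge\inf\nolimits_E\psi\text{ for all }\psi\in\Pi_n\},\qquad
\inn_nE=\bX\setminus\out_n(\bX\setminus E).
\]
Both operations preserve inclusions, $\inn_nE\subseteq E\subseteq\out_nE$, and $\out_n\emptyset=\emptyset$. Outer descriptions of this type are known in program analysis as template abstractions \cite{AGG12}.

\begin{lemma}\label{lem:hull}
Suppose that non-empty sets $E_n\subseteq\bX$ converge to $K$ along a sequence $n\to\infty$, and that $y^n\in\out_nE_n$ converge to $y$. Then $y\in K$.
\end{lemma}

\begin{proof}
Otherwise there is a rational $w$ such that $\psi=|\cdot-w|^2$ satisfies $\psi(y)<\min_K\psi$. For large $n$ a positive multiple of $\psi$ lies in $\Pi_n$, and $\psi(y^n)<\inf_{E_n}\psi$. This is a contradiction.
\end{proof}

\section{Dynamic programming with finitely many unknowns}\label{sec:finite}

We replace the Bellman equation by its outer and inner truncations,
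\begin{equation}\label{eq:trunc}
U=\out_n\cB_\lambda U,\qquad\qquad V=\inn_n\cB_\lambda V .
\end{equation}
For $h\in\bR^{\bS\times\Pi_n}$ let $U_h(s)=\{y\in\bX:\psi(y)\ge h(s,\psi)\text{ for all }\psi\in\Pi_n\}$. Every solution $U$, and the complement of every solution $V$, has this form. So each equation is a system in $m\cdot\#\Pi_n$ real unknowns. The outer one reads
\[
h(s,\psi)=\inf\{\psi(y):y\in\cB_\lambda U_h(s)\},\qquad s\in\bS,\ \psi\in\Pi_n .
\]

By the Knaster--Tarski theorem, the outer equation has a greatest solution $\oP_\lambda$, and it contains every $E$ with $E\subseteq\out_n\cB_\lambda E$. The inner equation has a least solution $\uP_\lambda$, and it is contained in every $E$ with $\inn_n\cB_\lambda E\subseteq E$. By Lemma~\ref{lem:basic}(a),
\begin{equation}\label{eq:sandwich}
\uP_\lambda\subseteq\cP_\lambda\subseteq\oP_\lambda .
\end{equation}
For the same reason, all other solutions of either equation lie between $\uP_\lambda$ and $\oP_\lambda$.

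\begin{theorem}\label{th:main}
For all $d,m\ge1$ and $\eps>0$ there is $n_0=n_0(d,m,\eps)$ with the following property. For every $n\ge n_0$, every problem with $m$ states and $d$ objectives, and every $\lambda\in(0,1]^d$,
\[
\ex(\oP_\lambda,\uP_\lambda)\le\eps .
\]
\end{theorem}

\begin{remark}
(i) Rounding to a grid does not have this property. Take $d=m=1$ and the constant loss $1$, so that $\cP_\lambda=[1,2]$ and $\cB_\lambda[0,2]=[\lambda,2]$. Once $\lambda$ is below the mesh, $[0,2]$ is a fixed point of the outward rounded operator.

(ii) An inner solution satisfies $V\subseteq\cB_\lambda V$, so it is self-generating in the sense of \cite{APS90} and yields a control. From $y\in V(s)$, play the action in \eqref{eq:B} and continue from $y^z$; from $y\ge\one$, play arbitrarily. The supremum over all histories of $(J_{\lambda,k}-y_k)^+$ is then at most $1-\lambda_k$ times itself. Hence this control attains $J_\lambda\le y$.
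\end{remark}

We will prove the theorem by contradiction. A gap between the two solutions allows us to move the outer one, by a diagonal affine map, until it just touches the complement of the inner one. At the contact point we copy a one-step decision from the first to the second. The copy must be accurate on the scale of $\lambda$, which is arbitrarily small. For this reason all states in contact must share one contact point and one pair of test functions, and we arrange this first.

\subsection{Separation of families of sets}

The proof of the next lemma follows that of the Crandall--Ishii theorem on sums \cite[Appendix]{CIL92}. The additional points are a penalty adapted to diagonal affine maps, and test functions that do not depend on the state.

\begin{lemma}\label{lem:sep}
Let $K(s),N(s)$, $s\in\bS$, be compact, possibly empty, subsets of $[0,2]^r$. Suppose that $x<y$ for some $s$, $x\in K(s)$ and $y\in N(s)$. Then there are points $x^*<y^*$, a diagonal matrix $D$ with positive diagonal, and polynomials $\psi,\chi$ of degree at most four, such that
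\[
\bS^*=\{s:x^*\in K(s),\ y^*\in N(s)\}\neq\emptyset
\]
and the following hold for $g(x)=y^*+D(x-x^*)$.
\begin{enumerate}[(i)]
\item $g(x)>x$ for all $x\in[0,2]^r$.
\item If $x\in K(s)$ and $g(x)\in N(s)$, then $x=x^*$, and hence $s\in\bS^*$.
\item For every $s\in\bS^*$, the point $x^*$ is the only minimizer of $\psi$ on $K(s)$, and $y^*$ is the only maximizer of $\chi$ on $N(s)$.
\item $\nabla\chi(y^*)>0$, $\nabla\psi(x^*)=D\nabla\chi(y^*)$, and $D\nabla^2\chi(y^*)D-\nabla^2\psi(x^*)$ is positive definite.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof, distances are Euclidean. Write $w=(x,y)$, $W=\bigcup_sK(s)\times N(s)$ and $\cO=\{(x,y)\in\bR^{2r}:x<y\}$.

\smallskip\noindent\emph{Step 1: penalization.} The function
\[
\Phi(w)=\sum_{k=1}^r\Big(\log(y_k-x_k)+\frac{x_k^2}{100}\Big)
\]
attains its maximum over $W\cap\cO$ at some $w^0=(x^0,y^0)$. This point is the only maximizer over $W\cap\cO$ of $\Phi_0(w)=\Phi(w)-|w-w^0|^2/1000$. For $L\ge1$ put $H(w)=-L\dist(w,W)^2$. Let $\Gamma$ be the set of points that maximize
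\begin{equation}\label{eq:pen}
\Phi_0(w)+\pi\cdot w+H(w)
\end{equation}
over $\cO$ for some $\pi\in\bR^{2r}$ with $|\pi|\le1/L$.

The function \eqref{eq:pen} tends to $-\infty$ at infinity and at the boundary of $\cO$, uniformly in $L$ and $\pi$. At $w^0$ it is at least $\Phi_0(w^0)-|w^0|/L$. Hence maximizers exist and stay in a fixed compact subset of $\cO$. As $L\to\infty$, any limit point of maximizers lies in $W$ and has $\Phi_0\ge\Phi_0(w^0)$. So $\Gamma$ shrinks to $w^0$.

Let $\hat w=(\hat x,\hat y)\in\Gamma$ correspond to $\pi$, and let $w^*=(x^*,y^*)$ be a point of $W$ nearest to $\hat w$. Put
\[
\tilde\Phi(w)=\Phi_0(w)+\pi\cdot w,\qquad p=\nabla_y\tilde\Phi(\hat w),\qquad p'=-\nabla_x\tilde\Phi(\hat w),\qquad \sigma=y^0-x^0 .
\]
As $L\to\infty$, uniformly over these choices, $\hat w$ and $w^*$ tend to $w^0$, $p_k\to1/\sigma_k$, and $p'_k/p_k\to1-x^0_k\sigma_k/50$. Since $0\le x^0_k\le2$, we can fix $L$ so large that always $p>0$, $x^*<y^*$, and $D_k:=p_k'/p_k$ satisfies
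\begin{equation}\label{eq:D}
|D_k-1|\le\tfrac1{20}\min\{\hat y_k-\hat x_k,\ y^*_k-x^*_k\}\le\tfrac1{10}.
\end{equation}
We also require that $\Gamma$ lie within distance $\delta$ of $w^0$, where the closed ball of radius $2\delta$ about $w^0$ is contained in $\cO$.

Let $D=\diag(D_k)$. Then $\bS^*\ne\emptyset$ because $w^*\in W$. By \eqref{eq:D}, $g(x)-x\ge\frac9{10}(y^*-x^*)$ on $[0,2]^r$, which is (i).

\smallskip\noindent\emph{Step 2: proof of (ii).} By \eqref{eq:D}, $(\hat x+\xi,\hat y+D\xi)\in\cO$ for $\xi\in[-2,2]^r$. On this cube let $f(\xi)=\tilde\Phi(\hat x+\xi,\hat y+D\xi)$. We have $\nabla f(0)=-p'+Dp=0$. The Hessian of $f$ is diagonal, with entries
\[
\frac1{50}-\frac{(D_k-1)^2}{(\hat y_k-\hat x_k+(D_k-1)\xi_k)^2}-\frac{1+D_k^2}{500}\ \ge\ \frac1{50}-\frac1{324}-\frac{2.21}{500}\ >\ \frac1{100}.
\]
Thus $f(\xi)\ge f(0)+|\xi|^2/200$. Since $\hat w$ maximizes \eqref{eq:pen},
\begin{equation}\label{eq:down}
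H(\hat x+\xi,\hat y+D\xi)\le H(\hat w)-|\xi|^2/200,\qquad \xi\in[-2,2]^r .
\end{equation}
On the other hand, for $w\in W$ the point $\hat w+w-w^*$ is at distance $|\hat w-w^*|$ from $w$. Hence
\begin{equation}\label{eq:up}
H(\hat w+w-w^*)\ge H(\hat w),\qquad w\in W .
\end{equation}
If $w=(x,g(x))\in W$, then \eqref{eq:down} and \eqref{eq:up} with $\xi=x-x^*$ give $\xi=0$.

\smallskip\noindent\emph{Step 3: $\Gamma$ is not a Lebesgue null set.} This is the argument of Jensen's lemma. Let $v=\Phi_0+H$. The function $H+L|\cdot|^2$ is a supremum of affine functions. So there is $\Lambda\ge1/\delta$ such that $v+\Lambda|\cdot|^2$ is convex on the ball of radius $2\delta$ about $w^0$.

Let $w,w'\in\Gamma$ correspond to $\pi,\pi'$. By convexity there is $\nu$ with $v(w+h)\ge v(w)+\nu\cdot h-\Lambda|h|^2$ for $|h|\le\delta$, and the maximality of $w$ forces $\nu=-\pi$. Combining this with
\[
v(w+h)+\pi'\cdot(w+h)\le v(w')+\pi'\cdot w',\qquad v(w')+\pi\cdot w'\le v(w)+\pi\cdot w,
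\]
we get $(\pi'-\pi)\cdot h-\Lambda|h|^2\le(\pi'-\pi)\cdot(w'-w)$. The choice $h=(\pi'-\pi)/(2\Lambda)$ gives $|\pi'-\pi|\le4\Lambda|w'-w|$. So the ball $\{|\pi|\le1/L\}$ is a Lipschitz image of $\Gamma$, and $\Gamma$ is not null.

\smallskip\noindent\emph{Step 4: choice of $\hat w$.} We have $H=\max_sH_s$, where $s$ ranges over the states with $K(s)\times N(s)\neq\emptyset$ and
\[
H_s(x,y)=-L\dist(x,K(s))^2-L\dist(y,N(s))^2 .
\]
By Alexandrov's theorem \cite[Theorem A.2]{CIL92}, a function that becomes convex after adding a multiple of $|\cdot|^2$ has a second-order Taylor expansion almost everywhere. By Step 3 and Lebesgue's density theorem, we can therefore choose $\hat w\in\Gamma$ with three properties: it is a density point of $\{H=H_s\}$ for some $s$; the function $H$ has an expansion at $\hat w$; and the two summands of $H_s$ have expansions at $\hat x$ and $\hat y$.

The expansion of $H-H_s$ at $\hat w$ vanishes. Otherwise its lowest-order part would make $H-H_s$ non-zero near $\hat w$ on an open cone with vertex $\hat w$, contradicting density. So the expansion of $H$ has no mixed terms. Its gradient is $-\nabla\tilde\Phi(\hat w)$ by maximality. Thus, for symmetric matrices $X$ and $Y$,
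\[
H(\hat x+\xi,\hat y+\zeta)=H(\hat w)+\big(p'\cdot\xi+\tfrac12\xi\cdot X\xi\big)-\big(p\cdot\zeta+\tfrac12\zeta\cdot Y\zeta\big)+o(|\xi|^2+|\zeta|^2).
\]
By \eqref{eq:down}, $DYD-X$ is positive definite. Define
\begin{align*}
\psi(x^*+\xi)&=p'\cdot\xi+\tfrac12\xi\cdot X\xi+\eta|\xi|^2+R|\xi|^4,\\
\chi(y^*+\zeta)&=p\cdot\zeta+\tfrac12\zeta\cdot Y\zeta-\eta|\zeta|^2-R|\zeta|^4 .
\end{align*}
Fix $\eta>0$ so small that (iv) holds.

Let $s\in\bS^*$ and $x\in K(s)$. Then $(x,y^*)\in W$, and \eqref{eq:up} gives $p'\cdot\xi+\frac12\xi\cdot X\xi\ge-o(|\xi|^2)$ for $\xi=x-x^*$. So $\psi>0$ on $K(s)\setminus\{x^*\}$ within a neighborhood of $x^*$ that does not depend on $R\ge0$. For large $R$ we have $\psi>0$ on the rest of $K(s)$ too. In the same way, using $(x^*,y)\in W$, we get $\chi<0$ on $N(s)\setminus\{y^*\}$. This proves (iii).
\end{proof}

\subsection{Proof of the finite Bellman's principle}

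\begin{proof}[Proof of Theorem~\ref{th:main}]
Suppose that the claim fails for some $d,m,\eps$. Then for infinitely many $n$ there are a problem on the state space $\bS$ and rates $\lambda^n$ such that, with $\cB^n$ denoting the Bellman operator, there are solutions
\[
U_n=\out_n\cB^nU_n,\qquad V_n=\inn_n\cB^nV_n,\qquad \ex(U_n,V_n)>\eps .
\]
We pass to subsequences without relabeling, and we suppress the index $n$ in $A$, $\cZ$, $F$ and $G_k$.

\smallskip\noindent\emph{Step 1: limit sets.} Put $E_n=\cB^nU_n$ and $M_n=\bX\setminus\cB^nV_n$, so that
\[
U_n=\out_nE_n,\qquad \bX\setminus V_n=\out_nM_n .
\]
The non-empty compact subsets of $\bX$ form a compact metric space. So we may assume that $E_n(s)\to K(s)$ for each $s$. We may also assume that $M_n(s)$ is either always empty, in which case we set $N(s)=\emptyset$, or converges to a set $N(s)$. By Lemma~\ref{lem:hull}, limits of points of $U_n(s)$ lie in $K(s)$, and limits of points of $\bX\setminus V_n(s)$ lie in $N(s)$.

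The set $M_n(s)$ misses $[1,2]^d$, and membership in it depends only on $y\wedge1$. Therefore
\begin{equation}\label{eq:cyl}
\two\notin N(s),\quad\text{and a point stays in $N(s)$ if a coordinate exceeding $1$ is raised to $2$.}
\end{equation}

Since $\ex(U_n,V_n)>\eps$, there are a state $s$ and $x\in U_n(s)$ with $(x+\eps\one)\wedge2\notin V_n(s)$. In the limit we obtain $s$ and $x$ with
\begin{equation}\label{eq:gap}
x\in K(s),\qquad (x+\eps\one)\wedge2\in N(s).
\end{equation}

\smallskip\noindent\emph{Step 2: the binding objectives.} For non-empty $I\subseteq\{1,\dots,d\}$, write $x_I$ for the restriction of $x$ to $I$. For $y\in\bR^I$, write $(y,\two)$ for its extension by the value $2$. Put
\[
K_I(s)=\{x_I:x\in K(s)\},\qquad N_I(s)=\{y\in[0,2]^I:(y,\two)\in N(s)\}.
\]
Call $I$ \emph{critical} if there are $s$, $x$ and $y\in\bR^I$ with
\begin{equation}\label{eq:crit}
x\in K_I(s),\qquad x<y,\qquad y\wedge2\in N_I(s).
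\end{equation}
By \eqref{eq:gap} the full set is critical. Fix a minimal critical set $I$. If \eqref{eq:crit} holds, then $\{k\in I:y_k\le1\}$ is non-empty and critical by \eqref{eq:cyl}. By minimality, \eqref{eq:crit} implies $y\le\one$, and hence $y\in N_I(s)$.

We can thus apply Lemma~\ref{lem:sep} to $K_I$ and $N_I$. Let $x^*,y^*,\bS^*,D,g,\psi,\chi$ be the resulting objects. The pair $(x^*,y^*)$ satisfies \eqref{eq:crit}, so $x^*<y^*\le\one$. By (i), there is $\gamma>0$ with $g(x)\ge x+2\gamma\one$ on $[0,2]^I$. By (i), (ii) and the preceding paragraph,
\begin{equation}\label{eq:only}
x\in K_I(s)\ \text{ and }\ g(x)\wedge2\in N_I(s)\qquad\Longrightarrow\qquad x=x^*\ \text{ and }\ s\in\bS^*.
\end{equation}

\smallskip\noindent\emph{Step 3: nearly extremal points.} Let $R'$ be an integer larger than the oscillation of $\chi$ on $[0,2]^I$. Define on $\bX$
\[
\hat\psi(x)=\psi(x_I),\qquad \hat\chi(y)=\chi(y_I)-R'\sum_{k\notin I}(2-y_k).
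\]
For $s\in\bS^*$, the only maximizer of $\hat\chi$ on $N(s)$ is $(y^*,\two)$. Indeed, let $y\in N(s)$. If $y_k\le1$ for some $k\notin I$, then $\hat\chi(y)<\chi(y^*)$. Otherwise $y_I\in N_I(s)$ by \eqref{eq:cyl}, and (iii) applies.

Choose polynomials $\psi_n\to\psi$ and $\chi_n\to\chi$ of degree at most four with rational coefficients, and define $\hat\psi_n,\hat\chi_n$ by the same formulas. We let the convergence be so slow that, for large $n$, the set $\Pi_n$ contains positive multiples of $\hat\psi_n$ and $-\hat\chi_n$. For $s\in\bS^*$ the numbers
\[
\alpha_n(s)=\inf_{E_n(s)}\hat\psi_n,\qquad \beta_n(s)=\sup_{M_n(s)}\hat\chi_n
\]
are finite. By the definition of $\out_n$,
\begin{equation}\label{eq:exact}
\hat\psi_n\ge\alpha_n(s)\ \text{ on }U_n(s),\qquad \hat\chi_n\le\beta_n(s)\ \text{ on }\bX\setminus V_n(s).
\end{equation}
These inequalities carry no truncation error, which is why the size of $\lambda^n$ will not matter.

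Let $s_0$ maximize $\beta_n-\alpha_n$ over $\bS^*$. We may assume that $s_0$ does not depend on $n$. Put $\rho=\frac12\one\cdot\nabla\chi(y^*)>0$ and $t_n=\gamma\min_k\lambda^n_k/n$. Choose $x^n\in E_n(s_0)$ and $y^n\in M_n(s_0)$ with
\begin{equation}\label{eq:near}
\hat\psi_n(x^n)<\alpha_n(s_0)+\rho t_n/2,\qquad \hat\chi_n(y^n)>\beta_n(s_0)-\rho t_n/2 .
\end{equation}
Limit points of $x^n$ minimize $\hat\psi$ on $K(s_0)$, and limit points of $y^n$ maximize $\hat\chi$ on $N(s_0)$. Hence $x^n_I\to x^*$ and $y^n\to(y^*,\two)$. For large $n$ define
\[
D^n=\diag\big(\partial_k\psi_n(x^n_I)/\partial_k\chi_n(y^n_I)\big)_{k\in I},\qquad g^n(x)=y^n_I+D^n(x-x^n_I).
\]
By (iv), $D^n\to D$, and $g^n\to g$ uniformly on $[0,2]^I$. So, for large $n$, each coordinate $g^n_k$ is an increasing affine function of one variable, and $g^n_k(c)\ge c+\gamma$ on $[0,2]$.

\smallskip\noindent\emph{Step 4: copying a decision.} For large $n$ we have $x^n_I<\one$. Since $x^n\in\cB^nU_n(s_0)$, there are $a\in A(s_0)$ and $x^{n,z}\in U_n(F(s_0,a,z))$ such that
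\[
x^n_k\ge G_k\big(s_0,a;(x^{n,z}_k)_z\big),\qquad k\in I.
\]
Define $y^{n,z}=\big((g^n(x^{n,z}_I)+t_n\one)\wedge2,\ \two\big)\in\bX$. For $k\in I$, Lemma~\ref{lem:basic}(c) gives
\[
G_k\big(s_0,a;(y^{n,z}_k)_z\big)\le g^n_k(x^n_k)-\lambda^n_k\gamma+t_n\le y^n_k .
\]
For $k\notin I$ we have $y^n_k\ge1$. So $y^n$, $a$ and $(y^{n,z})_z$ satisfy \eqref{eq:B}. But $y^n\notin\cB^nV_n(s_0)$. Hence there is $z=z_n$ with
\[
y^{n,z}\notin V_n(s_1),\qquad\text{where } s_1=F(s_0,a,z).
\]
We may assume that $s_1$ does not depend on $n$ and that $x^{n,z}$ converges. By Step 1, the limit $x$ of $x^{n,z}_I$ lies in $K_I(s_1)$, and $g(x)\wedge2\in N_I(s_1)$. By \eqref{eq:only}, $s_1\in\bS^*$ and $\xi^n:=x^{n,z}_I-x^n_I\to0$. Since $y^*\le\one$, for large $n$ we have $y^{n,z}_I=y^n_I+D^n\xi^n+t_n\one$.

The function $\xi\mapsto\chi_n(y^n_I+D^n\xi)-\psi_n(x^n_I+\xi)$ has zero gradient at $0$. By (iv), for large $n$ it is convex on a fixed ball about $0$, so it is minimal there at $0$. Also $\one\cdot\nabla\chi_n\ge\rho$ on a fixed neighborhood of $y^*$. Therefore, for large $n$,
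\[
\chi_n(y^{n,z}_I)\ \ge\ \chi_n(y^n_I)+\psi_n(x^{n,z}_I)-\psi_n(x^n_I)+\rho t_n .
\]
The left side equals $\hat\chi_n(y^{n,z})$, and $\chi_n(y^n_I)\ge\hat\chi_n(y^n)$. Applying \eqref{eq:exact} at $s_1$ and \eqref{eq:near}, we obtain
\[
\beta_n(s_1)>\beta_n(s_0)+\alpha_n(s_1)-\alpha_n(s_0).
\]
This contradicts the choice of $s_0$.
\end{proof}

\section{Long-run behavior under definability}\label{sec:long}

Theorem~\ref{th:main} needs no regularity of the data. Convergence as $\lambda\to0$ does, because it can fail for a single objective and compact action sets \cite{Vig13}. Following \cite{BGV15}, we fix an o-minimal expansion of the real field and call its sets \emph{definable}. The reader may take this to mean semi-algebraic. By \cite{Wil96} one may also allow $\exp$ and $\log$, which covers relative entropy balls. We use the following facts from \cite{vdD98}.
\begin{itemize}
\item A set described by a first-order formula in definable sets is definable.
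\item Definable subsets of $\bR$ are finite unions of points and intervals, and definable real functions of one variable are monotone on each of finitely many such pieces.
\item A definable family of non-empty sets has a definable selection.
\end{itemize}

\begin{definition}
A problem is \emph{definable} if, for all $s,s',z,k$, the sets
\[
A(s),\qquad\{a\in A(s):F(s,a,z)=s'\},\qquad\{(a,c,q):a\in A(s),\ (c,q)\in\Theta_k(s,a)\}
\]
are definable subsets of Euclidean spaces. Consider problems and rates $\lambda(\mu)$ indexed by $\mu$ in a definable set $\cM$, with the same $\bS$, $\cZ$, $d$ and the same optimistic objectives. They form a \emph{definable collection} if the above sets are definable jointly with $\mu$, and $\mu\mapsto\lambda(\mu)$ is definable.
\end{definition}

Every problem with finite sets $A(s)$ and $\Theta_k(s,a)$ is definable.

\begin{lemma}\label{lem:def}
For a definable collection and fixed $n$ and $s$, the sets $\{(\mu,y):y\in\oP_\mu(s)\}$ and $\{(\mu,y):y\in\uP_\mu(s)\}$ are definable.
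\end{lemma}

\begin{proof}
The statements ``$U_h$ solves the outer equation'' and ``$\bX\setminus U_h$ solves the inner equation'' are first-order in $(\mu,h)$. The family $\oP_\mu$ is the union of the solutions of the first kind, and $\uP_\mu$ is the intersection of those of the second kind.
\end{proof}

To pass from upper images to images, we \emph{double} a problem. For each objective $k$ we add one with the same rate, with each $(c,q)$ replaced by $(1-c,q)$, and with $\sup$ and $\inf$ interchanged. Its value is $1-J_k$. If $\cP$ is the upper image of the doubled problem, discounted or with a finite horizon, and $\cV$ is the image of the original one, then
\begin{equation}\label{eq:double}
u_{\cP}\big(s,(v,\one-v)\big)=\inf_{v'\in\cV(s)}\|v-v'\|,\qquad v\in[0,1]^d .
\end{equation}
For two such pairs it follows that $d_H(\cV(s),\cV'(s))\le\|u_{\cP}-u_{\cP'}\|$.

\subsection{Convergence of the value function}

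\begin{theorem}\label{th:partition}
Consider a definable collection with discounted value functions $\cV_\mu$. For every $\eps>0$, the set $\cM$ has a finite partition into definable sets such that $d_H(\cV_\mu(s),\cV_{\mu'}(s))\le\eps$ for all $s$ whenever $\mu,\mu'$ lie in the same part. Consequently, along every definable curve $\mu:(0,1)\to\cM$, the sets $\cV_{\mu(t)}(s)$ converge as $t\downarrow0$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{th:main} to the doubled problems, with $n=n_0(2d,m,\eps)$. Write $\bar u_\mu=u_{\oP_\mu}$. By \eqref{eq:ex} and \eqref{eq:sandwich},
\begin{equation}\label{eq:approx}
0\le u_{\cP_\mu}-\bar u_\mu\le\eps .
\end{equation}
By Lemma~\ref{lem:def}, $\bar u_\mu(s,y)$ is definable in $(\mu,y)$. Partition $\cM$ according to the integers $\lfloor\bar u_\mu(s,y)/\eps\rfloor$, where $s\in\bS$ and $y$ runs over a finite $\eps$-net of $[0,2]^{2d}$. Within one part, the Lipschitz property gives $\|\bar u_\mu-\bar u_{\mu'}\|\le3\eps$. By \eqref{eq:approx} and \eqref{eq:double}, the value functions differ by at most $4\eps$. Rescaling $\eps$ gives the first claim.

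A definable curve stays in one part for all small $t$. So $\cV_{\mu(t)}(s)$ is Cauchy as $t\downarrow0$.
\end{proof}

Along the curve, the rates may vanish at different speeds, and the transition laws may vary with them. To treat finite horizons we need one more observation.

\begin{lemma}\label{lem:bv}
Let $w:[1,\infty)\times\bX\to[0,2]$ be definable and $1$-Lipschitz in its second argument. Then $\sum_{T\ge1}\|w(T+1,\cdot)-w(T,\cdot)\|<\infty$.
\end{lemma}

\begin{proof}
For real $\tau\ge1$ select definably a maximizer $y(\tau)$ of $|w(\tau+1,\cdot)-w(\tau,\cdot)|$, and put $f(\tau)=w(\tau,y(\tau))$. Then
\[
\|w(\tau+1,\cdot)-w(\tau,\cdot)\|\le|f(\tau+1)-f(\tau)|+\|y(\tau+1)-y(\tau)\| .
\]
The function $f$ and the coordinates of $y$ are bounded and eventually monotone. So the right side is summable over integer $\tau$.
\end{proof}

\begin{theorem}\label{th:limit}
For every definable problem and every state $s$ there is a non-empty compact set $\cV_\infty(s)$ such that, with a common rate $\lambda$ for all objectives,
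\[
\lim_{\lambda\downarrow0}d_H\big(\cV_\lambda(s),\cV_\infty(s)\big)=0=\lim_{T\to\infty}d_H\big(\cV^T(s),\cV_\infty(s)\big).
\]
There is an algorithm that, given a semi-algebraic problem described with rational coefficients and a rational $\eps>0$, returns a finite set within Hausdorff distance $\eps$ of $\cV_\infty(s)$.
\end{theorem}

\begin{proof}
The discounted limit exists by Theorem~\ref{th:partition}. For finite horizons we apply Neyman's bounded variation argument \cite{Ney03} to the two truncations. Fix $\eps>0$, and work with the doubled problem and $n=n_0(2d,m,\eps)$. By Theorem~\ref{th:main}, the members of $\uP_\lambda$ are non-empty. By Lemmas~\ref{lem:def} and~\ref{lem:bv} and by \eqref{eq:ex}, the numbers
\[
\delta_T=\ex(\oP_{1/(T-1)},\oP_{1/T})+\ex(\uP_{1/T},\uP_{1/(T-1)}),\qquad T\ge2,
\]
are summable. Put
\[
e_T=\ex(\cP^T,\oP_{1/T})+\ex(\uP_{1/T},\cP^T).
\]
We have $\cB_{1/T}\oP_{1/T}\subseteq\oP_{1/T}$ and $\uP_{1/T}\subseteq\cB_{1/T}\uP_{1/T}$. So Lemma~\ref{lem:basic}(a),(b) and the triangle inequality give
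\[
e_T\le\Big(1-\frac1T\Big)\Big(\ex(\cP^{T-1},\oP_{1/T})+\ex(\uP_{1/T},\cP^{T-1})\Big)\le\Big(1-\frac1T\Big)(e_{T-1}+\delta_T).
\]
Hence $Te_T\le e_1+\sum_{t=2}^Tt\delta_t$, and $e_T\to0$ by Kronecker's lemma. By \eqref{eq:sandwich} and Theorem~\ref{th:main}, both $\ex(\cP^T,\cP_{1/T})$ and $\ex(\cP_{1/T},\cP^T)$ are at most $e_T+\eps$. By \eqref{eq:double}, $\limsup_Td_H(\cV^T(s),\cV_{1/T}(s))\le\eps$. As $\eps$ is arbitrary, $\cV^T(s)\to\cV_\infty(s)$.

For the algorithm we use Tarski's decision procedure for the real field. For $n=1,2,\dots$, decide whether the doubled problem satisfies $\ex(\oP_\lambda,\uP_\lambda)\le\eps$ for all $\lambda\in(0,1]$. The proof of Lemma~\ref{lem:def} makes this an explicit first-order sentence, and by Theorem~\ref{th:main} the search stops. For the $n$ found, \eqref{eq:approx} holds. Return the points $v$ of a finite rational $\eps$-net of $[0,1]^d$ such that $\bar u_\lambda(s,(v,\one-v))\le2\eps$ for all sufficiently small $\lambda$. This is again decidable. By \eqref{eq:double} and \eqref{eq:approx}, every net point within $\eps$ of $\cV_\infty(s)$ is returned, and every returned point is within $3\eps$ of $\cV_\infty(s)$. Rescaling $\eps$ finishes the proof.
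\end{proof}

\subsection{General preorders and set-valued suprema}

We now drop the component-wise order and weaken rectangularity. Keep $\bS,\cZ,A,F$, and let $j$ range over a finite set of values of an unknown constant parameter. For each $j$ let $\Theta^j(s,a)\subseteq[0,1]^d\times\Delta(\cZ)$ be non-empty. A model now consists of a value $j$ and a selection from $\Theta^j$ at each history. This family is a finite union of rectangular ones, and need not be rectangular.

Let $O_\lambda(s,\varphi)$ be the closed convex hull of the expected discounted loss vectors over all models, with a common rate $\lambda$. For an ordering cone $C$, the set $O_\lambda(s,\varphi)-C$ is the convexified form of the set-valued supremum discussed in \cite[Section 2.2]{CK24}. Put
\[
\mathfrak O_\lambda(s)=\{O_\lambda(s,\varphi):\varphi\text{ a control}\},\qquad
\cP^C_\lambda(s)=\{y\in\bR^d:O\subseteq y-C\text{ for some }O\in\mathfrak O_\lambda(s)\}.
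\]
Define $\mathfrak O^T$ and $\cP^{C,T}$ in the same way from average losses. If $C$ is closed and ideal point suprema exist, then $\cP^C_\lambda$ is, up to closure, the upper image in the sense of \cite{CK24}. It remains meaningful when they do not exist.

\begin{corollary}\label{cor:cone}
Suppose that $A$, $F$ and all $\Theta^j$ are definable. Then $\mathfrak O_\lambda(s)$, as $\lambda\downarrow0$, and $\mathfrak O^T(s)$, as $T\to\infty$, have a common Hausdorff limit in the metric space of non-empty compact convex sets. For every closed convex cone $C$ with non-empty interior, $\cP^C_\lambda(s)$ and $\cP^{C,T}(s)$ have a common Hausdorff limit.
\end{corollary}

\begin{proof}
Let $h_O$ denote the support function. For compact convex $O,O'\subseteq[0,1]^d$, the distance $d_H(O,O')$ is the maximum of $|h_O-h_{O'}|$ over the unit sphere of $\ell^1$, and $h_O$ is $1$-Lipschitz for the $\ell^1$ norm. Let $w$ run over a finite $\eps$-net of that sphere. Consider the definable problem with one objective for each pair $(j,w)$, given by the pairs $((1+w\cdot c)/2,q)$ with $(c,q)\in\Theta^j(s,a)$. For $O=O_\lambda(s,\varphi)$ we have
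\[
h_O(w)=2\max_jJ_{\lambda,(j,w)}(s,\varphi)-1,
\]
and likewise for finite horizons. For any two rates or horizons, it follows that $d_H(\mathfrak O,\mathfrak O')\le2d_H(\cV,\cV')+2\eps$. Since $\eps$ is arbitrary, Theorem~\ref{th:limit} and completeness give a common limit $\mathfrak O_\infty(s)$.

Choose $c^0$ with $c^0+[-1,1]^d\subseteq C$. If $O\subseteq y-C$ and $d_H(O,O')\le t$, then $O'\subseteq y+tc^0-C$. So the map $\mathfrak O\mapsto\cP^C$ is $\|c^0\|$-Lipschitz, and the second claim follows.
\end{proof}

\subsection{Approximate equilibria of stochastic games}

Consider a stochastic game with $N$ players, finite state space $\bS$, finite action sets $A_i$, payoffs $r_i(s,b)\in[0,1]$ and transitions $P(s'\mid s,b)$. States and actions are observed, and the players randomize independently. A profile of behavior strategies is an \emph{$\eps$-Nash equilibrium} from $s$ if no player can gain more than $\eps$ by changing her strategy. Let $\cE_\lambda(s,\eps)$ and $\cE^T(s,\eps)$ be the sets of payoff vectors of such profiles, for the normalized discounted payoff and for the $T$-stage average payoff.

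\begin{theorem}\label{th:nash}
For every such game and every state $s$ there are non-empty compact sets $\cE_\infty(s,\eps)$, $\eps\ge0$, with the following properties, as $\lambda\downarrow0$ and $T\to\infty$.
\begin{enumerate}[(a)]
\item For all but countably many $\eps>0$, both $\cE_\lambda(s,\eps)$ and $\cE^T(s,\eps)$ converge to $\cE_\infty(s,\eps)$.
\item There are $\eps_\lambda\to0$ and $\eps^T\to0$ such that $\cE_\lambda(s,\eps_\lambda)$ and $\cE^T(s,\eps^T)$ converge to $\cE_\infty(s,0)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\cZ=(\prod_iA_i)\times\bS$, $A(s)=\prod_i\Delta(A_i)$ and $F(s,a,(b,s'))=s'$. Controls are then exactly the profiles of behavior strategies. Extend $r_i$ multilinearly, and let $q(s,a)$ give mass $P(s'\mid s,b)\prod_ia_i(b_i)$ to $(b,s')$. Define $2N$ objectives by
\[
\Theta_i(s,a)=\{(r_i(s,a),q(s,a))\},\qquad
\Theta_{N+i}(s,a)=\bigcup_{a'_i\in\Delta(A_i)}\Theta_i\big(s,(a_i',a_{-i})\big).
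\]
Models for objective $N+i$ correspond to behavior strategies of player $i$. So $J_i$ is her payoff and $J_{N+i}$ is her best-reply payoff. The problem is semi-algebraic, and
\[
\cE_\lambda(s,\eps)=\{v:(v,w)\in\cV_\lambda(s)\text{ for some }w\le v+\eps\one\}.
\]
The same formula holds for finite horizons. Define $\cE_\infty(s,\eps)$ by this formula from the set $\cV_\infty(s)$ of Theorem~\ref{th:limit}. It is compact, and it is non-empty because each $T$-stage game has a Nash equilibrium. We argue for $\lambda$; the argument for $T$ is the same.

(a) All limit points of $\cE_\lambda(s,\eps)$ lie in $\cE_\infty(s,\eps)$. For $\eps'<\eps$, every point of $\cE_\infty(s,\eps')$ is a limit of points of $\cE_\lambda(s,\eps)$. So convergence holds whenever $\bigcup_{\eps'<\eps}\cE_\infty(s,\eps')$ is dense in $\cE_\infty(s,\eps)$. If it is not dense, some open ball with rational center and radius meets $\cE_\infty(s,\eps)$ and misses $\cE_\infty(s,\eps')$ for all $\eps'<\eps$. Each ball does so for at most one $\eps$.

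(b) Let $\eps_\lambda=2d_H(\cV_\lambda(s),\cV_\infty(s))+\lambda$. Every point of $\cE_\infty(s,0)$ is within $\eps_\lambda/2$ of $\cE_\lambda(s,\eps_\lambda)$, and all limit points of $\cE_\lambda(s,\eps_\lambda)$ lie in $\cE_\infty(s,0)$.
\end{proof}

In particular, suppose a vector is a limit of exact equilibrium payoffs along one sequence of vanishing rates. Then it is close to an approximate equilibrium payoff for all small rates and all long horizons. So the oscillations found in \cite{RZ14} for games with observed states disappear under a suitable vanishing tolerance.

\section{Examples}\label{sec:ex}

\begin{example}\label{ex:exp}
We show that the limit need be neither semi-algebraic nor convex. The mechanism is that of Sorin's Big Match with incomplete information \cite{Sor84}. There are two objectives, and the factor is the next state. States $0$ and $1$ are absorbing, with losses $(0,0)$ and $(1,0)$. In state $o$ the control is $a\in[0,1]$, and there are two one-step models. In the first, the loss is $(a/2,1-a)$ and the state stays at $o$. In the second, the loss is $((1+a)/2,0)$, and the state moves to $1$ with probability $(1+a)/2$ and to $0$ otherwise.

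A control is a sequence $(a_t)$. With $\Sigma_n=\sum_{t<n}\lambda(1-\lambda)^ta_t$, we have
\[
J_{\lambda,1}=\tfrac12\sup_n\big\{\Sigma_n+(1-\lambda)^n(1+a_n)\big\},\qquad J_{\lambda,2}=1-\Sigma_\infty .
\]
Let $b,\lambda\in(0,1)$. The constraints $J_{\lambda,1}\le1-b/2$ and $a_n\le1$ read
\[
\Sigma_{n+1}\le\Sigma_n+\lambda\min\big\{(1-\lambda)^n,\ 2-b-\Sigma_n-(1-\lambda)^n\big\}.
\]
The right side increases with $\Sigma_n$. So $J_{\lambda,2}$ is minimized by equality at each step, that is, by $a_n=\min\{1,\,1-b+n\lambda/(1-\lambda)\}$. As $\lambda\downarrow0$, the minimum tends to $\int_0^b(b-t)e^{-t}dt$, which is continuous in $b$. Hence
\[
\min\{v_2:v\in\cV_\infty(o),\ v_1\le1-b/2\}=e^{-b}+b-1,\qquad 0<b<1 .
\]
Thus $\cV_\infty(o)$ is not semi-algebraic, and neither is the graph of $\lambda\mapsto\cV_\lambda(o)$. In view of Lemma~\ref{lem:def}, Theorem~\ref{th:main} cannot hold with $\eps=0$.

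Now add an initial state in which the controller chooses between $o$ and an absorbing state with loss $(0,1)$. Its limit value is $\cV_\infty(o)\cup\{(0,1)\}$. Since $v_1\ge1/2$ on $\cV_\infty(o)$, the upper image of this set is not convex.
\end{example}

\begin{example}
The convex case mentioned in the introduction fits as follows. In a finite zero-sum stochastic game with observed states and actions, let the maximizer privately know a fixed type $k$, drawn from a prior $p$. Take the minimizer's mixed actions as controls. Use one objective for each type, with $\Theta_k(s,a)$ listing the losses and laws produced by the maximizer's actions. The value of the game is $\inf\{p\cdot v:v\in\cV_\lambda(s)\}$, and likewise for $T$ stages, so it converges by Theorem~\ref{th:limit}. This uses only the convex hull of $\cV_\infty(s)$. Theorem~\ref{th:nash} needs the set itself.
\end{example}

\begin{thebibliography}{FKNR26}
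\small

\bibitem[ACK+20]{ACK20} P.~Ashok, K.~Chatterjee, J.~K\v{r}et\'insk\'y, M.~Weininger, and T.~Winkler. Approximating values of generalized-reachability stochastic games. In \emph{Proceedings of LICS}, 2020.

\bibitem[AGG12]{AGG12} A.~Adj\'e, S.~Gaubert, and E.~Goubault. Coupling policy iteration with semi-definite relaxation to compute accurate numerical invariants in static analysis. \emph{Logical Methods in Computer Science}, 8(1), 2012.

\bibitem[APS90]{APS90} D.~Abreu, D.~Pearce, and E.~Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. \emph{Econometrica}, 58:1041--1063, 1990.

\bibitem[BGV15]{BGV15} J.~Bolte, S.~Gaubert, and G.~Vigeral. Definable zero-sum stochastic games. \emph{Mathematics of Operations Research}, 40:171--191, 2015.

\bibitem[BK76]{BK76} T.~Bewley and E.~Kohlberg. The asymptotic theory of stochastic games. \emph{Mathematics of Operations Research}, 1:197--208, 1976.

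\bibitem[CFK+13]{CFK13} T.~Chen, V.~Forejt, M.~Kwiatkowska, A.~Simaitis, and C.~Wiltsche. On stochastic games with multiple objectives. In \emph{Proceedings of MFCS}, 2013.

\bibitem[CIL92]{CIL92} M.~G. Crandall, H.~Ishii, and P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. \emph{Bulletin of the AMS}, 27:1--67, 1992.

\bibitem[CK24]{CK24} I.~Cialenco and G.~Kov\'a\v{c}ov\'a. Vector-valued robust stochastic control. arXiv:2407.00266, 2024.

\bibitem[Dut95]{Dut95} P.~K. Dutta. A folk theorem for stochastic games. \emph{Journal of Economic Theory}, 66:1--32, 1995.

\bibitem[FKNR26]{FKNR26} Z.~Feinstein, G.~Kov\'a\v{c}ov\'a, A.~Neufeld, and B.~Rudloff. Multi-objective Markov decision process: Set-valued Bellman's principle and fixed point perspective. arXiv:2611.12663, 2026.

\bibitem[FR17]{FR17} Z.~Feinstein and B.~Rudloff. A recursive algorithm for multivariate risk measures and a set-valued Bellman's principle. \emph{Journal of Global Optimization}, 68:47--69, 2017.

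\bibitem[FRZ22]{FRZ22} Z.~Feinstein, B.~Rudloff, and J.~Zhang. Dynamic set values for nonzero-sum games with multiple equilibriums. \emph{Mathematics of Operations Research}, 47:616--642, 2022.

\bibitem[FY11]{FY11} D.~Fudenberg and Y.~Yamamoto. The folk theorem for irreducible stochastic games with imperfect public monitoring. \emph{Journal of Economic Theory}, 146:1664--1683, 2011.

\bibitem[GPV23]{GPV23} J.~Grand-Cl\'ement, M.~Petrik, and N.~Vieille. Beyond discounted returns: Robust Markov decision processes with average and Blackwell optimality. arXiv:2312.03618, 2023.

\bibitem[HSTV11]{HSTV11} J.~H\"orner, T.~Sugaya, S.~Takahashi, and N.~Vieille. Recursive methods in discounted stochastic games: An algorithm for $\delta\to1$ and a folk theorem. \emph{Econometrica}, 79:1277--1318, 2011.

\bibitem[JYC03]{JYC03} K.~L. Judd, S.~Yeltekin, and J.~Conklin. Computing supergame equilibria. \emph{Econometrica}, 71:1239--1254, 2003.

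\bibitem[KR21]{KR21} G.~Kov\'a\v{c}ov\'a and B.~Rudloff. Time consistency of the mean-risk problem. \emph{Operations Research}, 69:1100--1117, 2021.

\bibitem[Ney03]{Ney03} A.~Neyman. Stochastic games and nonexpansive maps. In \emph{Stochastic Games and Applications}. Kluwer, 2003.

\bibitem[Ros00]{Ros00} D.~Rosenberg. Zero sum absorbing games with incomplete information on one side: Asymptotic analysis. \emph{SIAM Journal on Control and Optimization}, 39:208--225, 2000.

\bibitem[RZ14]{RZ14} J.~Renault and B.~Ziliotto. Hidden stochastic games and limit equilibrium payoffs. arXiv:1407.3028, 2014. See also: Limit equilibrium payoffs in stochastic games. \emph{Mathematics of Operations Research}, 45, 2020.

\bibitem[Sha16]{Sha16} A.~Shapiro. Rectangular sets of probability measures. \emph{Operations Research}, 64:528--541, 2016.

\bibitem[Sor84]{Sor84} S.~Sorin. ``Big Match'' with lack of information on one side (part I). \emph{International Journal of Game Theory}, 13:201--255, 1984.

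\bibitem[vdD98]{vdD98} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem[Vig13]{Vig13} G.~Vigeral. A zero-sum stochastic game with compact action sets and no asymptotic value. \emph{Dynamic Games and Applications}, 3:172--186, 2013.

\bibitem[Wil96]{Wil96} A.~J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{Journal of the AMS}, 9:1051--1094, 1996.

\bibitem[Zil16]{Zil16} B.~Ziliotto. Zero-sum repeated games: Counterexamples to the existence of the asymptotic value and the conjecture $\operatorname{maxmin}=\lim v_n$. \emph{Annals of Probability}, 44:1107--1133, 2016.

\bibitem[Zil21]{Zil21} B.~Ziliotto. Mertens conjectures in absorbing games with incomplete information. arXiv:2106.09405, 2021.

\end{thebibliography}

\end{document}
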